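# A Short Proof of Local Differential Privacy for Evolving Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Joseph, Roth, Ullman, and Waggoner showed that a population mean can be tracked under local differential privacy at a cost governed by how often the underlying distributions change, with only polylogarithmic dependence on how often data is collected.

We give a short, self-contained proof of their main theorem, with the same constants and for the whole range of parameters. We use a pared-down version of their protocol that has one randomizer and one privacy budget. Privacy follows from comparing a user's messages with fair coins. Accuracy follows from two inequalities on a single quantity, the drift since the last update.

## 1 Introduction

In the local model [KLNRS08] of differential privacy [DMNS06], users randomize their data before anyone else sees it. Deployed systems [EPK14, DKY17] collect such reports repeatedly, and each fresh report uses up some privacy, even when the statistic being measured has not moved.

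Joseph, Roth, Ullman, and Waggoner [JRUW18] showed how to avoid this waste. In their protocol, THRESH, users vote privately on whether the published estimate is stale, and the estimate is recomputed only when a vote passes. The difficulty is to show that users do not exhaust their budgets on votes that fail. THRESH has two randomizers, each with its own noise level and budget, and its accuracy proof passes through seven lemmas. This paper reaches the same guarantee with Hoeffding's inequality and two short deterministic lemmas.

### 1.1 Our Results and Techniques

There are $n$ users, split into $m$ unknown subgroups of size at least $L$. In each of $T$ epochs, every user draws $\ell$ bits from distributions shared by their subgroup. The goal is to publish, after epoch $t$, an estimate $\tilde p^t$ of that epoch's population mean $p^t$.

**Theorem 1.1** (Main theorem of [JRUW18]; informal version of Theorems 4.1 and 4.2). *Some $\varepsilon$-locally differentially private protocol achieves, with probability at least $1-\delta$,*

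$$|\tilde p^t-p^t|=O\left(\ln(T)\sqrt{\frac{\ln(nT/\delta)}{\ell}}\right)$$

*in every epoch, until the number of epochs in which some subgroup has changed reaches order*

$$\varepsilon\cdot\min\left(\frac{L}{\sqrt{n\ln(mT/\delta)}},\ \ln(T)\sqrt{\frac n\ell}\right).$$

Theorem 4.2 has exactly the constants of the formal statement [JRUW18, Theorem 4.3]. The protocol that witnesses it, which we call RULER, is a variant of THRESH. We do not analyze the original pseudocode, and we use none of the lemmas of [JRUW18].

There are two simplifications. First, votes and estimates go through the same randomizer, which sends a value $v$ as a coin with bias proportional to $v$ and charges $|v|$ to a single budget. A user's whole transcript is then within a factor $e^{\varepsilon/2}$ of fair coin tosses. The privacy proof need not classify epochs or messages, and one concentration bound covers everything the center receives.

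Second, we analyze the votes of all users through one number, the largest drift $D^t$ of any subgroup's mean since the last update. Each epoch has a public integer level $\lambda_t$, and in suitable units

$$\text{someone votes yes}\ \Rightarrow\ D^t>\lambda_t,\qquad\qquad\text{no update occurs}\ \Rightarrow\ D^t\le\lambda_t+1 .$$

The second implication bounds the error. Together, the two show that while the drift is constant, unsuccessful yes votes can occur only at the lowest level present. An interval of epochs attains its lowest level at most three times, and this bounds the spending.

### 1.2 Related Work

The closest work is [JRUW18], which contains the only earlier proof of Theorem 1.1 that we know. The model, the alternation of votes and updates, the privacy caps, and the scheduling of votes by divisibility of the epoch number are all theirs. So is the insight that repeated yes votes by one user should force a unanimous vote by that user's subgroup. Our contribution is the simpler protocol and analysis.

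Our randomizer is a form of randomized response [W65]. Sending a zero as a fair coin, so that only nonzero values cost privacy, appears in [BS15, EFM+19, OWW22]. Our privacy proof is a real-valued, adaptive version of the calculation in [OWW22, Example 4.2]. Charging individuals only for their own contributions is also the principle behind individual privacy accounting [ESS15, FZ21].

Erlingsson et al. [EFM+19] and Ohrimenko, Wirth, and Wu [OWW22] use tree aggregation to track the average of bits that each change at most $k$ times, with no subgroup structure. For $\varepsilon\le1$, the latter obtain error $O(\varepsilon^{-1}\log(T)\sqrt{k\ln(T/\delta)/n})$. Theorem 1.1 leaves room for an error of only $O(\varepsilon^{-1}k\sqrt{\ln(nT/\delta)/n})$, so these bounds do not recover it when $k$ is small.

## 2 Local Differential Privacy

We use the interactive definition from [JRUW18]. A protocol specifies an algorithm for each user and one for a center. Given algorithms for all other parties, let $\mathsf{tr}_i(x_i)$ be the sequence of messages that user $i$ sends on input $x_i$.

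**Definition 2.1.** A protocol is *$\varepsilon$-locally differentially private* if

$$\mathbb P[\mathsf{tr}_i(x_i)\in Z]\le e^\varepsilon\,\mathbb P[\mathsf{tr}_i(x_i')\in Z]$$

for all users $i$, inputs $x_i,x_i'$, and sets $Z$, whatever algorithms the center and the other users run.

Here $x_i$ is the user's data over all epochs, and it is arbitrary.

## 3 Overview: The RULER Algorithm

We first fix the model used for accuracy. User $i$ lies in subgroup $g(i)\in[m]$, and every subgroup has at least $L$ members. The rounds are grouped into epochs $E^1,\dots,E^T$ of $\ell$ rounds each. In round $r$, user $i$ draws $x_i^r\sim\mathsf{Ber}(\mu^r_{g(i)})$, and all draws are independent. Write

$$\hat p_i^t=\frac1\ell\sum_{r\in E^t}x_i^r,\qquad p_i^t=\mathbb E[\hat p_i^t],\qquad p^t=\frac1n\sum_{i=1}^n p_i^t .$$

Members of a subgroup share the same $p_i^t$. An epoch $t\ge2$ is a *change* if $p_i^t\ne p_i^{t-1}$ for some $i$. Epoch 1, in which the first estimate must be paid for, also counts as a change. Throughout, $\varepsilon>0$, $\delta\in(0,1)$, and $\log$ is base 2. The scale of a user's sampling error is

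$$\sigma=\sqrt{\frac{\ln(12nT/\delta)}{2\ell}} .$$

**The Voting Protocol.** A user votes yes if their local mean has moved by more than a threshold since the last update. A fixed threshold would fail. A subgroup whose drift sits near it could stay split for a long time, spending privacy without causing an update. So, as in THRESH, the threshold depends on the epoch. Let $h=\lfloor\log_4T\rfloor$, and define the *level* of epoch $t$ by

$$\lambda_t=h-\max\{j:4^j\text{ divides }t\}\in\{0,\dots,h\}.$$

For $T=16$ the levels are $2,2,2,1,2,2,2,1,2,2,2,1,2,2,2,0$, like the marks on a ruler. The threshold in epoch $t$ is $(4\lambda_t+2)\sigma$. Users measure their drift to within $2\sigma$, so a given drift can split a subgroup at only one level.

## 4 RULER: The Bernoulli Case

### 4.1 The RULER Algorithm

The protocol takes a budget $B>0$ and sets

$$\gamma=\frac{\varepsilon}{\varepsilon+2B},\qquad\eta=\frac1\gamma\sqrt{\frac{2\ln(12T/\delta)}{n}} .$$

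Each user $i$ keeps a private counter $c_i$, initially $0$. Users send messages only through the following subroutine.

> **Algorithm 1: POLL.** Each user $i$ holds a private value $v_i\in[-1,1]$.
>
> 1. *(Cap.)* If $c_i+|v_i|>B$, user $i$ replaces $v_i$ by $0$.
> 2. User $i$ adds $|v_i|$ to $c_i$ and publishes a random sign $z_i\in\{-1,1\}$ with mean $\gamma v_i$.
> 3. The result is $\frac1{\gamma n}\sum_i z_i$.

> **Algorithm 2: RULER.** In each epoch $t=1,\dots,T$:
>
> 1. *(Vote.)* If $t\ge2$, let $f(t)$ be the last update before $t$. User $i$ *votes yes* if $|\hat p_i^t-\hat p_i^{f(t)}|>(4\lambda_t+2)\sigma$. Let $V$ be the result of POLL with $v_i=\frac12$ for users who vote yes and $v_i=0$ for the others.
> 2. *(Update.)* If $t=1$ or $V>\eta$, the center announces that $t$ is an *update*. Let $W$ be the result of POLL with $v_i=2\hat p_i^t-1$. The center publishes $\tilde p^t=(1+W)/2$.
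> 3. If $t$ is not an update, the center publishes $\tilde p^t=\tilde p^{t-1}$.

Privacy holds for all inputs and all budgets.

**Theorem 4.1.** *RULER is $\varepsilon$-locally differentially private.*

*Proof Sketch:* A user sends coins whose biases total at most $\gamma B$ in absolute value, so the transcript is close to uniform on every input. Appendix A has the calculation. $\square$

### 4.2 Accuracy Guarantee

The number of changes allowed in [JRUW18, Theorem 4.3] is

$$K=\frac\varepsilon4\cdot\min\left(\frac{L}{8\sqrt{2n\ln(12mT/\delta)}}-1,\ \ \frac1{\sqrt2}\left[\log(T)\sqrt{\frac n\ell}-1\right]\right).$$

If $K\le0$ there is nothing to prove, so assume $K>0$.

**Theorem 4.2.** *Run RULER with $B=4K$. With probability at least $1-\delta$,*

$$|\tilde p^t-p^t|\le4(\lfloor\log T\rfloor+2)\sqrt{\frac{\ln(12nT/\delta)}{2\ell}}$$

*holds simultaneously for all $t\in[T]$ such that epochs $1,\dots,t$ contain fewer than $K$ changes. If $K\ge1$, epoch 1 may be left out of this count.*

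*Proof Sketch:* Remove the cap, and condition on all local means and polls being accurate. The two implications from Section 1.1 then hold (Lemma B.1). They show that a change costs each user at most $3$ (Lemma B.2), so the cap is not reached. The second implication then bounds the error. Appendix B has the full proof. $\square$

We close with two remarks. First, RULER uses $L$ and $m$ only through the choice of $B$. For any $B$ such that $L>4n\eta$, the same proof gives error at most $(4h+5)\sigma+\eta/2$ while at most $(B-1)/3$ changes have followed epoch 1.

Second, the thresholds of THRESH are $2\sigma$ apart and scheduled in base 2. Accuracy $\sigma$ for local means lets two members of a subgroup measure drifts that differ by $4\sigma$, which is why we double the spacing. Base 4 halves the number of levels, so the highest threshold does not grow.

## A Missing Proofs from Section 4.1

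*Proof of Theorem 4.1.* Fix user $i$, and fix the algorithms and random coins of all other parties. Everything user $i$ hears is then a function of the signs they have sent so far. Hence the set of possible complete transcripts does not depend on $x_i$. For any such transcript $z=(z_1,\dots,z_N)$,

$$\mathbb P[\mathsf{tr}_i(x_i)=z]=2^{-N}\prod_{s=1}^N(1+\gamma v_sz_s),$$

where $v_s$ is the user's value in the $s$-th poll after capping, which is determined by $x_i$ and $z_1,\dots,z_{s-1}$. The cap ensures $\sum_s|v_s|\le B$. Since $|\ln(1+u)|\le|u|/(1-\gamma)$ for $|u|\le\gamma$, the logarithm of the product has absolute value at most $\gamma B/(1-\gamma)=\varepsilon/2$.

So on every input, the probability of $z$ lies between $e^{-\varepsilon/2}2^{-N}$ and $e^{\varepsilon/2}2^{-N}$, and its values on two inputs differ by a factor of at most $e^\varepsilon$. Summing over $z\in Z$ and averaging over the other parties' coins proves the claim. $\square$

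## B Missing Proofs from Section 4.2

**Parameters.** With $B=4K$ we have $1/\gamma=1+8K/\varepsilon$. The two terms in the definition of $K$ give, respectively,

$$\frac1\gamma<\frac{L}{4\sqrt{2n\ln(12mT/\delta)}}\qquad\text{and}\qquad\frac1\gamma\le\sqrt2\,\log(T)\sqrt{\frac n\ell}.$$

Substituting these into the definition of $\eta$ yields

$$\eta<\frac L{4n}\qquad\text{and}\qquad\frac\eta2\le\sqrt2\,\sigma\log T.\tag{1}$$

**The good event.** We first study the *uncapped* protocol, which omits step 1 of POLL. Let $G$ be the event that, in this protocol,

- $|\hat p_i^t-p_i^t|\le\sigma$ for all $i$ and $t$, and
- the result of every poll is within $\eta$ of $\frac1n\sum_iv_i$.

Hoeffding's inequality [H63] states that an average of $N$ independent variables, each confined to an interval of length $w$, deviates from its mean by more than $a$ with probability at most $2e^{-2Na^2/w^2}$. So each of the $nT$ local means fails with probability at most $2e^{-2\ell\sigma^2}=\delta/(6nT)$. Given the data and all earlier messages, the variables $z_i/\gamma$ in a poll are independent, have means $v_i$, and lie in $[-1/\gamma,1/\gamma]$. So each of the at most $2T$ polls fails with probability at most $2e^{-n\gamma^2\eta^2/2}=\delta/(6T)$. By a union bound, $\mathbb P[G]\ge1-\delta$.

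The rest of the argument is deterministic. For $t\ge2$, define the *drift*

$$D^t=\max_i\left|p_i^t-p_i^{f(t)}\right|.$$

**Lemma B.1.** *On $G$, every epoch $t\ge2$ of the uncapped protocol satisfies the following.*

*(a) If $D^t\le4\lambda_t\sigma$, then nobody votes yes and $t$ is not an update.*

*(b) If $D^t>4(\lambda_t+1)\sigma$, then $t$ is an update.*

*Proof.* User $i$ compares $|\hat p_i^t-\hat p_i^{f(t)}|$, which is within $2\sigma$ of $|p_i^t-p_i^{f(t)}|$, with the threshold $(4\lambda_t+2)\sigma$. In case (a) nobody exceeds the threshold, so $V\le\eta$. In case (b) every member of a subgroup attaining $D^t$ exceeds it, so $V\ge\frac L{2n}-\eta>\eta$ by (1). $\square$

**Lemma B.2.** *On $G$, if epochs $2,\dots,t$ contain $k$ changes, then every counter of the uncapped protocol is at most $3k+1$ after epoch $t$.*

*Proof.* Cut $\{1,\dots,t\}$ into $k+1$ intervals, called *stretches*, each beginning at a change. After an update, the drift is $0$ for the rest of the stretch, so by Lemma B.1(a) nothing more is spent there. The first stretch begins with an update and therefore costs each user at most $1$.

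Take any later stretch. Let $I$ be the interval of its epochs that precede its first update, or the whole stretch if it has no update. The means $p_i^s$ and the last update $f(s)$ are the same for all $s\in I$, so the drift has a single value $D$ on $I$. Suppose someone votes yes in an epoch $s\in I$. No epoch $s'\in I$ is an update, so the two parts of Lemma B.1 give

$$4\lambda_s\sigma<D\le4(\lambda_{s'}+1)\sigma\qquad\text{for every }s'\in I.$$

Levels are integers, so $s$ has the lowest level in $I$.

At most three epochs of $I$ have the lowest level. Indeed, if four did and that level were $h-j$, then $I$ would contain four consecutive multiples of $4^j$. One of them would be a multiple of $4^{j+1}$ and have a lower level.

In this stretch a user therefore pays for at most three votes in $I$, one vote at the update, and one estimate. The total is at most $4\cdot\frac12+1=3$. $\square$

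*Proof of Theorem 4.2.* Run RULER and the uncapped protocol on the same data and random coins, and suppose $G$ holds. The two runs agree as long as no counter of the uncapped protocol exceeds $B$.

Let $t$ be as in the theorem, and let $k$ be the number of changes in epochs $2,\dots,t$. Under either way of counting, $k<K$ and $1\le K$, so $3k+1\le4K=B$. By Lemma B.2, the runs agree through epoch $t$.

Let $u\le t$ be the most recent update. By the definition of $G$,

$$|\tilde p^u-p^u|\le\Big|\tilde p^u-\frac1n\sum_i\hat p_i^u\Big|+\sigma\le\frac\eta2+\sigma .$$

If $u<t$, then $u=f(t)$ and $t$ is not an update, so Lemma B.1(b) gives $|p^t-p^u|\le D^t\le4(h+1)\sigma$. This bound on $|p^t-p^u|$ is trivial if $u=t$. Since $\tilde p^t=\tilde p^u$,

$$|\tilde p^t-p^t|\le(4h+5)\sigma+\frac\eta2 .$$

Finally, $4h\le2\lfloor\log T\rfloor$, and (1) gives $\eta/2\le2(\lfloor\log T\rfloor+1)\sigma$. The error is therefore at most $(4\lfloor\log T\rfloor+7)\sigma\le4(\lfloor\log T\rfloor+2)\sigma$. $\square$
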